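# Extremes of monotone Markov trees converge at a dimension-free rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-structured max-stable distributions are meant for high dimensions, but the limit theorems behind them keep the tree fixed. We show that for stochastically monotone Markov trees, the error of the max-stable approximation can be bounded regardless of the tree. If neighbouring pairs are max-stable, the Kolmogorov distance between the normalized maximum of $n$ copies and its limit is at most $1/(\mathrm{e}n)$. Suppose instead that the edges satisfy a bivariate relative second-order condition of order $\rho\le1$ and are bounded away from perfect tail dependence. Then the distance is $O(n^{-\rho})$, and the probability that at least one variable exceeds its threshold is approximated with small relative error whenever it is small. The constants do not involve the dimension. Up to the value of the exponent, the bivariate condition is also necessary for such a polynomial rate. The proofs rest on an inequality that transfers Archimax-type bounds from the edges to the whole tree without loss. As an application, for three parametric families of edge limits, we bound the relative error of the estimator of Hu, Peng and Segers over all thresholds at once, in dimension up to $\exp(n^c)$.

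## 1 Introduction

Multivariate extreme value theory approximates the probability
$$
\mathsf P(\xi_1>u_1\text{ or }\dots\text{ or }\xi_d>u_d)\tag{1}
$$
by means of a max-stable distribution. The approximation is justified by letting the thresholds grow with $d$ fixed, and rates of convergence are available in that regime (Omey and Rachev, 1991; de Haan and Peng, 1997). In many applications, however, $d$ is comparable to the return periods of interest, or larger. One then needs to know whether the approximation survives. For sums, this question is the subject of high-dimensional central limit theory (Chernozhukov et al., 2017).

Trees are among the main devices for modelling extremes in high dimensions. Building on the tail chains of Smith (1992) and Perfekt (1994), Segers (2020) derived the tail limit of a Markov tree, and Asenova and Segers (2023) extended it to block graphs. Engelke and Hitz (2020) introduced the corresponding threshold models. Hu, Peng and Segers (2024), henceforth HPS, join bivariate max-stable distributions into a Markov tree and use its attractor $G_M$ to estimate (1). All these limits concern a fixed graph. Statistical theory in growing dimension, such as that of Engelke and Volgushev (2022) and Bücher et al. (2026), works with collections of low-dimensional margins and takes their bias as an input. It does not say whether $G_M$ approximates (1) when the event involves all variables of a large tree.

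The goal of this paper is to answer that question for Markov trees whose edges are stochastically monotone. Let $x_v=\mathsf P(\xi_v>u_v)$, let $p(\boldsymbol x)$ be the probability (1), and let $\ell^M$ be the stable tail dependence function of $G_M$. Assume a bivariate second-order condition of order $\rho$ on the edges, which also keeps them away from perfect tail dependence. We prove that
$$
\left|\log\frac{p(\boldsymbol x)}{\ell^M(\boldsymbol x)}\right|\le B\,\ell^M(\boldsymbol x)^{\rho}\qquad\text{for all }\boldsymbol x\in[0,1]^d\setminus\{\boldsymbol 0\}.\tag{2}
$$
The constant $B$ does not depend on the number of nodes, their degrees or the depth of the tree. No densities, moments or mixing conditions are needed. The whole tree therefore converges at the rate assumed for a single edge (Theorem 2). For the Markov trees of HPS, whose edges are max-stable, we obtain universal bounds with no condition at all (Corollary 1).

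Such uniformity is not automatic. It fails for Gaussian edges, although these satisfy the usual second-order condition. Among monotone edges bounded away from perfect tail dependence, we characterize those for which a polynomial rate holds uniformly over all trees, and we show that stars already decide the matter (Theorem 3).

The main tool is a transfer inequality (Theorem 1). Its closest relatives are the comparison theorems of Hu and Pan (2000) for Markov chains and of Ansari and Ritter (2024) for Markov trees. These order two Markov laws whose edges are ordered. We compare a Markov tree with a distorted version of its limit, of the Archimax form of Capéraà et al. (2000). The distortion allows an error on every edge, and yet it is paid only once. The proof uses the duality of Siegmund (1976) and the convexity of certain quasi-arithmetic means (Hardy et al., 1934, Chapter III). The latter plays the part that Minkowski's inequality plays in the tensorization of hypercontractivity (Bonami, 1970; Beckner, 1975).

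Throughout, the random vector is assumed to be a Markov tree, possibly with unobserved nodes in Section 3. The error made by imposing a tree on a vector that has no such structure is a separate matter and is not studied here.

Section 2 fixes notation. Section 3 contains the main results and examples, and Section 4 applies them to estimation. Proofs are given in the Appendix.

## 2 Preliminaries

### 2.1 Monotone Markov trees

Let $\mathcal T=(V,E)$ be a tree with $d\ge2$ nodes, where $E$ contains both orientations of each edge. Let $\boldsymbol\xi=(\xi_v,v\in V)$ be a Markov tree on $\mathcal T$, that is, a random vector with the global Markov property. We assume that the margins $F_v$ are continuous and put $U_v=1-F_v(\xi_v)$. For $\boldsymbol x\in[0,1]^V$ and $(a,b)\in E$, write
$$
p(\boldsymbol x)=\mathsf P(U_v\le x_v\text{ for some }v\in V),\qquad p_{ab}(x,y)=\mathsf P(U_a\le x\text{ or }U_b\le y).
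$$
Setting $x_v=0$ removes node $v$ from the event. Bounds on $p$ thus also cover hidden Markov trees and one-factor copula models.

**Definition 1.** An edge $(a,b)$ is *monotone* if $p_{ab}$ is convex in each argument separately. Equivalently, each of $\xi_a$ and $\xi_b$ is stochastically increasing in the other. A Markov tree is monotone if all its edges are.

Functions of one variable are applied to vectors componentwise, and $\vee$ denotes the maximum.

### 2.2 Tree-structured stable tail dependence functions

Attach to each $(a,b)\in E$ a bivariate stable tail dependence function $\ell_{ab}$, with $\ell_{ba}(y,x)=\ell_{ab}(x,y)$. Its tail dependence coefficient is $\lambda_{ab}=2-\ell_{ab}(1,1)$. The right derivative of $x\mapsto\ell_{ab}(x,1)$ is the distribution function of a variable $M_{ab}\ge0$ with $\mathsf EM_{ab}\le1$, and
$$
\ell_{ab}(x,y)=\mathsf E(x\vee yM_{ab})+(1-\mathsf EM_{ab})\,y.\tag{3}
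$$

Choose a root $o$. Let $E_o$ be the set of edges directed away from $o$, and let $V_b$ consist of $b$ and its descendants. With independent increments $M_e$, $e\in E_o$, define for $\boldsymbol x\in[0,\infty)^V$
$$
W_b=\max_{v\in V_b}\Big(x_v\prod_{e\in[b\rightsquigarrow v]}M_e\Big),\qquad
\ell^M(\boldsymbol x)=\mathsf EW_o+\sum_{(a,b)\in E_o}(1-\mathsf EM_{ab})\,\mathsf EW_b,\tag{4}
$$
where $[b\rightsquigarrow v]$ is the path from $b$ to $v$. The function $\ell^M$ is non-decreasing and homogeneous of order one. We put $G_M(\boldsymbol y)=\exp\{-\ell^M(1/\boldsymbol y)\}$.

Corollary 1 below shows that $G_M$ is the attractor of the Markov tree with max-stable edges $\ell_{ab}$. It is therefore the distribution in Definition 2 of HPS. In particular, $\ell^M$ is a stable tail dependence function and does not depend on the root.

## 3 Dimension-free approximation

### 3.1 From the edges to the tree

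**Definition 2.**

(i) An *upper gauge* is the identity, or an increasing bijection $\chi$ of $[0,\infty)$ that is smooth on $(0,\infty)$ with $\chi'>0$, $\chi''>0$ and $\chi'/\chi''$ concave.

(ii) A *lower gauge* is a function $\chi(z)=\int_0^z\mathrm e^{-h(t)}\,\mathrm dt$ such that $h$ is continuous, non-decreasing and concave on $[0,\infty)$ and $\chi(\infty)\le1$.

For instance, $z^\beta$ with $\beta\ge1$ is an upper gauge, and $1-\mathrm e^{-z}$ is a lower gauge. In the next theorem the $\ell_{ab}$ are arbitrary and need not be the tail limits of the edges.

**Theorem 1.** *Let $\boldsymbol\xi$ be a monotone Markov tree and let $\chi$ be an upper gauge. If*
$$
p_{ab}\big(\chi(z),\chi(w)\big)\le\chi\big(\ell_{ab}(z,w)\big)\tag{5}
$$
*for all $(a,b)\in E$ and all $z,w\ge0$ with $\chi(z\vee w)\le1$, then*
$$
p\big(\chi(\boldsymbol x)\big)\le\chi\big(\ell^M(\boldsymbol x)\big)\tag{6}
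$$
*for all $\boldsymbol x\ge\boldsymbol 0$ with $\chi(\max_vx_v)\le1$. For a lower gauge, the same holds with both inequalities reversed.*

The first consequence concerns the construction of HPS. The bivariate distributions in it are arbitrary and may differ from edge to edge.

**Corollary 1.** *Let $\boldsymbol Y$ be a Markov tree in which each pair $(Y_a,Y_b)$, $(a,b)\in E$, is max-stable with unit-Fréchet margins and stable tail dependence function $\ell_{ab}$. For all $\boldsymbol y\in(0,\infty]^V$ and $n\ge1$,*
$$
1-\ell^M(1/\boldsymbol y)\le\mathsf P(\boldsymbol Y\le\boldsymbol y)\le G_M(\boldsymbol y),\qquad
0\le G_M(\boldsymbol y)-\mathsf P(\boldsymbol Y\le n\boldsymbol y)^n\le\frac1{\mathrm en}.
$$

So if $G_M$ assigns probability $0.01$ to an event of the form (1), the Markov tree assigns it a probability between $0.01$ and $0.01006$, whatever the tree.

### 3.2 The approximation error for general edges

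From now on, $\ell_{ab}$ is the stable tail dependence function of $(\xi_a,\xi_b)$. The following condition asks that the bivariate error can be absorbed by a small relative change of the *smaller* argument.

**Condition 1.** There are $A\ge1$ and $\rho,\kappa\in(0,1]$ such that every $(a,b)\in E$ satisfies $\lambda_{ab}\le1-\kappa$ and
$$
\ell_{ab}\big(x,\,y(1-Ax^\rho)_+\big)\le p_{ab}(x,y)\le\ell_{ab}\big(x,\,y(1+Ax^\rho)\big),\qquad0\le y\le x\le1.\tag{7}
$$

It is enough to verify (7) for small $x$; see Lemma 3.

**Theorem 2.** *Let $\boldsymbol\xi$ be a monotone Markov tree satisfying Condition 1. There are constants $B$ and $C$, depending only on $(A,\rho,\kappa)$, such that* (2) *holds and*
$$
\sup_{\boldsymbol y\in(0,\infty]^V}\Big|\mathsf P\Big(\max_{i\le n}\frac1{U_{i,v}}\le ny_v,\ v\in V\Big)-G_M(\boldsymbol y)\Big|\le Cn^{-\rho},\qquad n\ge1,\tag{8}
$$
*where the $\boldsymbol U_i$ are independent copies of $\boldsymbol U$.*

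The proof gives $p(\boldsymbol x)\ge\chi_-(\ell^M(\boldsymbol x))$ for a lower gauge $\chi_-$ that depends only on $(A,\rho,\kappa)$. The right-hand side of (2) is therefore small whenever the event is rare. The exponent $\rho$ cannot be improved, even for $d=2$ (Example 1).

*Remark 1.* By (2), $|t^{-1}p(t\boldsymbol x)-\ell^M(\boldsymbol x)|\le B\mathrm e^Bt^\rho$ for $t\le1$ and $\boldsymbol x$ in the unit simplex. This is the $d$-variate second-order condition in Assumption 1(i) of HPS. It is now derived from the edges, with a constant free of $d$.

*Remark 2.* For a stationary monotone Markov chain satisfying Condition 1, let $t=\mathsf P(\xi_1>u)$ and $\theta_m=\ell^M(1,\dots,1)/m$ on a chain of length $m$. Then
$$
\mathsf P\Big(\max_{j\le m}\xi_j>u\Big)=mt\,\theta_m\exp\{O((mt)^\rho)\}
$$
uniformly in $m$ and $u$. By (4), $m\theta_m-(m-1)\theta_{m-1}=\mathsf E(1-\max_{1\le j<m}M_1\cdots M_j)_+$. Hence $\theta_m$ converges to the tail chain expression for the extremal index (Smith, 1992). We obtain the block form of that formula, with an error bound, and without an anti-clustering assumption.

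Condition 1 is necessary, up to the exponent.

**Theorem 3.** *Let $\mathcal C$ be a family of monotone bivariate copulas, closed under interchanging the two arguments. Suppose that each member has a stable tail dependence function with $\lambda\le1-\kappa$, for a fixed $\kappa>0$. The following are equivalent.*

(a) *There are $B>0$ and $\rho\in(0,1]$ such that every Markov tree with edge copulas in $\mathcal C$ satisfies*
$$
|p(\boldsymbol x)-\ell^M(\boldsymbol x)|\le B\,\ell^M(\boldsymbol x)^{1+\rho}\qquad\text{whenever }\ell^M(\boldsymbol x)\le1.
$$

(b) *The same holds for stars in which all leaves have the same copula with the centre and the same threshold.*

(c) *There are $A\ge1$ and $\rho\in(0,1]$ such that all members of $\mathcal C$ satisfy* (7).

*Moreover,* (c) *implies* (a) *with the same exponent, and* (b) *with exponent $\rho$ implies* (c) *with exponent $\rho/3$.*

### 3.3 Examples

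For a bivariate stable tail dependence function $\ell$, put $g(x,y)=\ell(x,y)-x$. This function is homogeneous, non-increasing in $x$, and convex in $y$ with $g(x,0)=0$. Therefore
$$
c\,g(x,y)\le g(x,cy),\qquad g(x/c,y)\le g(x,cy),\qquad c\ge1.\tag{9}
$$
Consequently, (7) holds as soon as $p_{ab}(x,y)-x$ equals $g(x,y)$ up to factors $1+O(x^\rho)$ in the first argument, the second argument and the value.

**Example 1 (Standard families).** The following edges are monotone and satisfy Condition 1.

- *Survival Clayton, $\theta>0$.* Here $\ell(x,y)=x+y-(x^{-\theta}+y^{-\theta})^{-1/\theta}$ and $p_{ab}(x,y)-x=g(x(1-x^\theta)^{-1/\theta},y)$, so $\rho=\min(\theta,1)$. The difference $\ell(x,x)-p_{ab}(x,x)$ is of exact order $x^{1+\theta}$. The exponent in (2) is thus attained for $\theta\le1$.
- *Joe, $\theta>1$.* Here $\ell(x,y)=(x^\theta+y^\theta)^{1/\theta}$ and $p_{ab}(x,y)=\ell(x,y(1-x^\theta)^{1/\theta})$, so $\rho=1$.
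- *Archimax.* Let $p_{ab}(\chi(z),\chi(w))=\chi(\ell(z,w))$ with $\lambda<1$, where $\chi$ is a lower gauge with $\chi(\infty)=1$ and $\chi'(z)=1+O(z^\rho)$. Monotonicity follows from Lemma 1, and (7) from (9). This includes all max-stable edges with $\lambda<1$, with $\rho=1$.
- *Monotone copulas with bounded density,* such as the Frank copula with positive parameter. Here $\ell(x,y)=x+y$ and $\rho=1$.

**Example 2 (The usual second-order condition is not enough).** A Gaussian edge with correlation $r\in(0,1)$ is monotone, with $\ell(x,y)=x+y$. It satisfies $|p_{ab}(x,y)-\ell(x,y)|=O((x\vee y)^{2/(1+r)})$. However, $p_{ab}(x,y)-x=o(y)$ as $y\to0$, for each fixed $x>0$.

Take a star with $m$ leaves, threshold $t/m$ at the leaves and $0$ at the centre. Then $\ell^M=t$, while $p\le x+m\{p_{ab}(x,t/m)-x\}$ for every $x>0$. Hence $p\to0$ as $m\to\infty$.

**Example 3 (A rate is needed).** Let $\varepsilon(y)=2/(2-\log y)$ and $q=(1+\varepsilon)/2$. The function $q$ is concave and increases from $1/2$ to $1$ on $[0,1]$. Define an edge by
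$$
\mathsf P(U_a\le x,U_b\le y)=\min\{y,xq(y)\}.
$$
It is monotone, and $M_{ab}$ equals $0$ or $2$ with probability $1/2$ each. In both orientations, (7) holds with $Ax^\rho$ replaced by $\varepsilon(x)$, which tends to zero. Nevertheless, there are trees with these edges and thresholds for which $\ell^M(\boldsymbol x)$ is arbitrarily small and $\ell^M(\boldsymbol x)/p(\boldsymbol x)\ge3/2$. The details are in Appendix A.3.

**Example 4 (Monotonicity cannot simply be dropped).** The chain $U_2=1-U_1$, $U_3=1-U_2$ satisfies Condition 1 with $\ell_{ab}(x,y)=x+y$. Yet $p(t,0,t)=t$, whereas $\ell^M(t,0,t)=2t$.

## 4 Estimation of rare event probabilities

Theorem 1 also controls how errors in the fitted edges propagate through the tree.

**Proposition 1.** *Let $\ell^M$ and $\tilde\ell^M$ be built on the same tree from edge functions $\ell_e$ and $\tilde\ell_e$. Suppose that, for some $\beta\ge1$, we have $\tilde\ell_e(x^\beta,y^\beta)\le\ell_e(x,y)^\beta$ for all $e\in E$ and $x,y\ge0$. Then $\tilde\ell^M\le d^{\,\beta-1}\ell^M$.*

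We apply this to three families $\ell_\sigma$, in which $N$ is a standard normal variable:
$$
(x^{1/\sigma}+y^{1/\sigma})^\sigma,\qquad x+y-(x^{-1/\sigma}+y^{-1/\sigma})^{-\sigma},\qquad\mathsf E\big(x\vee y\,\mathrm e^{\sigma N-\sigma^2/2}\big).\tag{10}
$$
These are the logistic ($0<\sigma<1$), negative logistic and Hüsler–Reiss families. Fix one of them.

We follow the procedure of HPS. Given $n$ independent copies of $\boldsymbol\xi$ and $1\le k\le n$, let $k\hat\lambda_{ab}$ count the observations that are among the $k$ largest in both components $a$ and $b$. Let $\hat{\mathcal T}$ be a maximum spanning tree for the weights $\hat\lambda_{ab}$. On each of its edges, choose $\hat\sigma_e$ so that the tail dependence coefficient equals $\hat\lambda_e$, truncated to $[\kappa,1-\kappa]$. Let $\hat\ell^M$ be the resulting function (4).

**Theorem 4.** *Let $\boldsymbol\xi$ be a monotone Markov tree on an unknown tree, satisfying Condition 1. Suppose that every $\ell_e$ belongs to the chosen family and that $\lambda_e\in[\kappa,1-\kappa]$. There are $c,C>0$, depending only on $(A,\rho,\kappa)$, with the following property. If $\epsilon\in(0,1)$ and*
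$$
\delta:=\sqrt{\log(d/\epsilon)/k}+(k/n)^\rho\le c,
$$
*then, with probability at least $1-\epsilon$, we have $\hat{\mathcal T}=\mathcal T$ and*
$$
\left|\log\frac{\hat\ell^M(\boldsymbol x)}{p(\boldsymbol x)}\right|\le C\delta\log d+B\,\ell^M(\boldsymbol x)^\rho\qquad\text{for all }\boldsymbol x\in[0,1]^V\setminus\{\boldsymbol 0\}.
$$

The bound refers to the actual probability (1), however small it is and however many variables it involves. Take $\epsilon=1/n$ and $k\asymp n^{2\rho/(1+2\rho)}(\log nd)^{1/(1+2\rho)}$. Then the first term vanishes as soon as $(\log d)^{3+1/\rho}=o(n)$.

The marginal probabilities $x_v$ are treated as given. If they are known only up to factors $\mathrm e^{\pm\delta'}$, then by monotonicity and homogeneity the bound increases by $\delta'$. Tree recovery alone in growing dimension is due to Engelke and Volgushev (2022).

## A Appendix

### A.1 The transfer inequality

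Let $\mathcal L$ be the class of non-decreasing convex functions $\Lambda$ on $[0,\infty)$ for which $\Lambda^\circ(z):=\Lambda(z)-z$ is non-negative and non-increasing. Each $\Lambda\in\mathcal L$ has the representation
$$
\Lambda(z)=\mathsf E(z\vee W)+c.
$$
Here $W\ge0$ is integrable, its distribution function is the right derivative $\Lambda'$, and $c=\Lambda^\circ(\infty)$. For $\Lambda_1,\Lambda_2\in\mathcal L$, with $W_1$ and $W_2$ independent, define
$$
(\Lambda_1\star\Lambda_2)(z)=\mathsf E(z\vee W_1\vee W_2)+c_1+c_2,
$$
$$
\langle\Lambda_1,\Lambda_2\rangle=(\Lambda_1\star\Lambda_2)(0)=\mathsf E\Lambda_1(W_2)+c_2=\mathsf E\Lambda_2(W_1)+c_1.
$$
The pairing is closely related to the Markov product of tail dependence functions of Siburg and Strothmann (2020). The functions $\ell_{ab}(\cdot,w)$ and $\ell_{ab}(z,\cdot)$ belong to $\mathcal L$.

For a gauge $\chi$, put $\Lambda^\chi(u)=\chi(\Lambda(\chi^{-1}(u)))$ if $u<\chi(\infty)$, and $\Lambda^\chi(u)=u$ otherwise. Note that $\Lambda^\chi(u)\ge u$.

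**Lemma 1.** *Let $\chi$ be a lower gauge and $\Lambda\in\mathcal L$. There is a variable $\tilde Z$ with values in $[0,\chi(\infty)]$ such that $\Lambda^\chi(u)=\mathsf E(u\vee\tilde Z)$ for all $u\ge0$. In particular, $\Lambda^\chi$ is convex.*

*Proof.* The right derivative of $\Lambda^\chi$ at $u=\chi(z)$ is
$$
\tilde F(u)=\Lambda'(z)\exp\big[-\{h(z+\Lambda^\circ(z))-h(z)\}\big].\tag{11}
$$
The increment $h(z+t)-h(z)$ is non-negative, non-decreasing in $t$ and non-increasing in $z$. So $\tilde F$ is non-decreasing, with values in $[0,1]$. Also $\Lambda^\chi(u)\to\chi(\infty)$ as $u\uparrow\chi(\infty)$. Let $\tilde Z$ have distribution function $\tilde F$ on $[0,\chi(\infty))$ and its remaining mass at $\chi(\infty)$. ∎

**Lemma 2.** *Let $\Lambda_1,\Lambda_2\in\mathcal L$, let $Z$ take values in $[0,1]$, and let $\chi$ be an upper gauge. If $\mathsf E(u\vee Z)\le\Lambda_2^\chi(u)$ for all $u\ge0$, then*
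$$
\mathsf E\Lambda_1^\chi(Z)\le\chi(\langle\Lambda_1,\Lambda_2\rangle).
$$
*For a lower gauge, the same holds with both inequalities reversed.*

*Proof. Upper gauge.* For bounded $X\ge0$, put $\mathcal N(X)=\chi^{-1}(\mathsf E\chi(X))$. We first show that $\mathcal N$ is convex. This is clear for the identity.

Otherwise, let $\tau=\chi'/\chi''$. The function $\psi=(\tau\chi')\circ\chi^{-1}$ has derivative $1+\tau'\circ\chi^{-1}$, so it is concave. Consider a segment $X_t=X_0+tD$ of bounded variables that stay away from zero, and let $\nu(t)=\mathcal N(X_t)$. Differentiating $\chi(\nu)=\mathsf E\chi(X_t)$ gives
$$
\chi'(\nu)\nu'=\mathsf E[\chi'(X_t)D],\qquad\chi'(\nu)\nu''+\chi''(\nu)\nu'^2=\mathsf E[\chi''(X_t)D^2].
$$
By the inequalities of Cauchy–Schwarz and Jensen,
$$
\chi'(\nu)^2\nu'^2\le\mathsf E[\chi''(X_t)D^2]\;\mathsf E\psi(\chi(X_t))\le\mathsf E[\chi''(X_t)D^2]\,\frac{\chi'(\nu)^2}{\chi''(\nu)}.
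$$
Hence $\nu''\ge0$. Convexity on all bounded $X\ge0$ follows by continuity.

The convex function $t\mapsto\mathcal N(X+t)$ is at most $\sup X+t$, so its slope is at most one. Thus $\mathcal N(X+c)\le\mathcal N(X)+c$ for $c\ge0$.

Now take $X=\chi^{-1}(Z)$. The hypothesis says that $\mathcal N(X\vee w)\le\Lambda_2(w)$ for all $w\ge0$. If $\mu_1$ is the law of $W_1$, then $\Lambda_1(X)=\int(X\vee w)\,\mu_1(\mathrm dw)+c_1$, and so
$$
\mathcal N(\Lambda_1(X))\le\int\mathcal N(X\vee w)\,\mu_1(\mathrm dw)+c_1\le\mathsf E\Lambda_2(W_1)+c_1=\langle\Lambda_1,\Lambda_2\rangle.
$$
For finitely supported $\mu_1$, the first inequality follows from the two properties of $\mathcal N$ just shown. The general case follows by monotone convergence. Applying $\chi$ gives the claim.

*Lower gauge.* Let $\Lambda_{12}=\Lambda_1\star\Lambda_2$. Let $\tilde F_1,\tilde F_2,\tilde F_{12}$ be the functions (11) associated with $\Lambda_1,\Lambda_2,\Lambda_{12}$. We have $\Lambda_{12}'=\Lambda_1'\Lambda_2'$ and $\Lambda_{12}^\circ\le\Lambda_1^\circ+\Lambda_2^\circ$. The map $t\mapsto h(z+t)-h(z)$ is non-decreasing and subadditive. Therefore $\tilde F_{12}\ge\tilde F_1\tilde F_2$.

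Take $\tilde Z_1,\tilde Z_2$ from Lemma 1, independent of each other and of $Z$. Using the hypothesis at $u=\tilde Z_1$,
$$
\mathsf E\Lambda_1^\chi(Z)=\mathsf E(\tilde Z_1\vee Z)\ge\mathsf E\Lambda_2^\chi(\tilde Z_1)=\mathsf E(\tilde Z_1\vee\tilde Z_2)=\int_0^{\chi(\infty)}(1-\tilde F_1\tilde F_2).
$$
The last integral is at least $\int_0^{\chi(\infty)}(1-\tilde F_{12})=\chi(\Lambda_{12}(0))$. ∎

*Proof of Theorem 1.* Fix $\boldsymbol x$ and put $q_v=\chi(x_v)$.

*Step 1: a recursion for $\ell^M$.* Let $c_b$ be the part of the sum in (4) that runs over edges within $V_b$. For $b\in V$ and $(a,b)\in E_o$, set
$$
\Lambda_b(z)=\mathsf E(z\vee W_b)+c_b,\qquad\Lambda_{ab}(z)=\langle\ell_{ab}(z,\cdot),\Lambda_b\rangle.
$$
By (3),
$$
\Lambda_{ab}(z)=\mathsf E(z\vee M_{ab}W_b)+(1-\mathsf EM_{ab})\mathsf EW_b+c_b.
$$
We have $W_a=x_a\vee\max_bM_{ab}W_b$, where $b$ runs over the children of $a$ and the terms are independent. So $\Lambda_a$ is the $\star$-product of $z\mapsto z\vee x_a$ and the functions $\Lambda_{ab}$. Moreover, $\ell^M(\boldsymbol x)=\Lambda_o(0)$.

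*Step 2: a recursion for $p$.* Let $f_b(s)$ be the probability that $U_v>q_v$ for all $v\in V_b$, given $U_b=s$. Let $f_{ab}(s)$ be the probability of the same event given $U_a=s$. We show, from the leaves upwards, that these functions agree almost everywhere on $(0,1)$ with the distribution functions of $[0,1]$-valued variables $Z_b$ and $Z_{ab}$.

Suppose this holds for $f_b$, and take $Z_b$ independent of $\boldsymbol U$. By the Markov property, for $u\in[0,1]$,
$$
1-\int_u^1f_{ab}(s)\,\mathrm ds=1-\mathsf E[\mathbf 1\{U_a>u\}f_b(U_b)]=\mathsf E\,p_{ab}(u,Z_b).
$$
The right-hand side is convex in $u$. Hence $f_{ab}$ has a non-decreasing version, $Z_{ab}$ exists, and
$$
\mathsf E(u\vee Z_{ab})=\mathsf E\,p_{ab}(u,Z_b),\qquad u\in[0,1].\tag{12}
$$
The Markov property also gives $f_a(s)=\mathbf 1\{s>q_a\}\prod_bf_{ab}(s)$. We may thus take
$$
Z_a=q_a\vee\max_bZ_{ab},\tag{13}
$$
with independent terms. At a leaf this reads $Z_a=q_a$. Finally, $p(\boldsymbol q)=1-\int_0^1f_o=\mathsf EZ_o$.

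*Step 3: comparison.* Let $\chi$ be an upper gauge. Write $Z\preceq\Lambda$ if $\mathsf E(u\vee Z)\le\Lambda^\chi(u)$ for all $u\ge0$. This needs checking only at $u=\chi(z)\le1$. For the constant $q_a$ and the function $z\mapsto z\vee x_a$, it holds with equality.

If $Z_b\preceq\Lambda_b$, then (12), (5) and Lemma 2 give
$$
\mathsf E(\chi(z)\vee Z_{ab})\le\mathsf E\big[\ell_{ab}(z,\cdot)^\chi(Z_b)\big]\le\chi(\Lambda_{ab}(z)).
$$
So $Z_{ab}\preceq\Lambda_{ab}$.

Next, let $Z_1\preceq\Lambda_1$ and $Z_2\preceq\Lambda_2$ be independent. Condition on $Z_2$ and apply Lemma 2 to $\Lambda_1(z\vee\cdot)\in\mathcal L$. This yields
$$
\mathsf E(\chi(z)\vee Z_1\vee Z_2)\le\mathsf E\Lambda_1^\chi(\chi(z)\vee Z_2)\le\chi\big(\langle\Lambda_1(z\vee\cdot),\Lambda_2\rangle\big)=\chi\big((\Lambda_1\star\Lambda_2)(z)\big).
$$
So $Z_1\vee Z_2\preceq\Lambda_1\star\Lambda_2$. By (13) and induction, $Z_o\preceq\Lambda_o$. At $u=0$ this is (6).

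For a lower gauge, reverse all inequalities. Arguments $u\ge\chi(\infty)$ need no hypothesis, because $\mathsf E(u\vee Z)\ge u=\Lambda^\chi(u)$ there. Likewise, on the event $Z_b\ge\chi(\infty)$ we have $p_{ab}(\chi(z),Z_b)\ge Z_b=\ell_{ab}(z,\cdot)^\chi(Z_b)$. ∎

*Proof of Corollary 1.* Let $\chi(z)=1-\mathrm e^{-z}$, so that $U_v=\chi(1/Y_v)$ and
$$
p_{ab}(\chi(z),\chi(w))=\chi(\ell_{ab}(z,w)).
$$
By Lemma 1 the edges are monotone, a fact due to Garralda-Guillem (2000). Theorem 1 with this lower gauge gives $\mathsf P(\boldsymbol Y\le\boldsymbol y)\le G_M(\boldsymbol y)$.

Let $m=z\vee w>0$. Since $\chi(t)/t$ is decreasing and $\ell_{ab}(z,w)\ge m$,
$$
\ell_{ab}(\chi(z),\chi(w))\ge\frac{\chi(m)}m\,\ell_{ab}(z,w)\ge\chi(\ell_{ab}(z,w)).
$$
Thus $p_{ab}\le\ell_{ab}$ on $[0,1]^2$. Theorem 1 with the identity gauge gives $p(\chi(1/\boldsymbol y))\le\ell^M(\chi(1/\boldsymbol y))\le\ell^M(1/\boldsymbol y)$. This is the other bound on $\mathsf P(\boldsymbol Y\le\boldsymbol y)$.

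The second assertion follows from homogeneity and
$$
0\le\mathrm e^{-t}-(1-t/n)_+^n\le1/(\mathrm en),\qquad t\ge0.\tag{14}
$$
To see the upper bound, note that at a critical point in $(0,n)$ the difference equals $t\mathrm e^{-t}/n$. For $t\ge n$ it is at most $\mathrm e^{-n}$. ∎

### A.2 General edges

In this subsection and the next, we drop the subscript $ab$ from $\ell_{ab}$ and write $g(x,y)=\ell(x,y)-x$.

**Lemma 3.** *If* (7) *holds for $x\le x_0\le1$ with constant $A_0$, it holds for all $x\le1$ with $A=(1+A_0)/x_0^2$.*

*Proof.* Let $x>x_0$. Then $Ax^\rho\ge(1+A_0)/x_0\ge1$, so the lower bound is trivial. If $y\le x_0$, then
$$
p_{ab}(x,y)-x\le p_{ab}(x_0,y)-x_0\le g(x_0,(1+A_0)y)\le g(x,(1+A_0)y/x_0),
$$
where the last step uses homogeneity. If $y>x_0$, then $p_{ab}(x,y)\le1\le\ell(x,y/x_0)$. ∎

**Lemma 4.** *Assume Condition 1. Put $D=24A/(\rho\kappa)$, $B=D\mathrm e^D$ and*
$$
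\chi_\pm(z)=\int_0^z\exp(\pm Bt^\rho)\,\mathrm dt.
$$
*Then $\chi_+$ is an upper gauge satisfying* (5)*, and $\chi_-$ is a lower gauge satisfying the reverse of* (5).

*Proof.* The ratio $\chi_+'/\chi_+''=z^{1-\rho}/(B\rho)$ is concave, and so is $h(z)=Bz^\rho$. Since $\Gamma(1+m)\le m^m$ for $m\ge1$,
$$
\chi_-(\infty)^\rho=\Gamma(1+1/\rho)^\rho/B\le1/(\rho B)\le1.\tag{15}
$$
So both functions are gauges.

Condition 1 covers both orientations of each edge. We may therefore assume that $w=rz$ with $z>0$ and $r\in[0,1]$. The function $\gamma(r)=g(1,r)$ is non-decreasing and 1-Lipschitz, with $\gamma(1)\ge\kappa$. Hence $\gamma(r)\ge\kappa/2$ for $r\ge r_0:=1-\kappa/2$.

Put $s=Bz^\rho$, $\bar s=\min(s,1)$ and $I(\sigma)=\int_0^1\exp(\sigma t^\rho)\,\mathrm dt$. Then $\chi_\pm(rz)=rz\,I(\pm r^\rho s)$. We need two pairs of estimates.

First, $1-t^\rho\ge\rho(1-t)$ on $[0,1]$, and $u/(1-\mathrm e^{-u})\ge1+u/2$ for $u>0$. These give
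$$
\mathrm e^s/I(s)\ge1+\rho s/2,\qquad\mathrm e^sI(-s)\ge1+\rho s/2.\tag{16}
$$

Second, $\log I$ is convex, and its derivative at $-1$ is at least $\mathrm e^{-1}/(1+\rho)\ge1/6$. For $r\le r_0$ we have $1-r^\rho\ge\rho\kappa/2$. Hence
$$
\frac{I(s)}{I(r^\rho s)}\ge1+\frac{\rho\kappa s}{12},\qquad\frac{I(-r^\rho s)}{I(-s)}\ge1+\frac{\rho\kappa\bar s}{12},\qquad r\le r_0.\tag{17}
$$
For $s>1$, the second bound also uses that the ratio is non-decreasing in $s$. Indeed, $r$ times this ratio is the mass of $[0,r]$ under the density on $[0,1]$ proportional to $\exp(-st^\rho)$.

*The upper gauge.* Let $\chi=\chi_+$, suppose $\chi(z)\le1$, and put $\varepsilon=A\chi(z)^\rho$. We have $\chi(z)^\rho\le s/D$. This is clear if $s\ge D$, and otherwise $\chi(z)^\rho\le s\mathrm e^D/B$. Thus $\varepsilon\le\rho\kappa s/24$. By (7),
$$
p_{ab}(\chi(z),\chi(w))-\chi(z)\le\chi(z)\gamma(r'),\qquad r'=r(1+\varepsilon)\frac{I(r^\rho s)}{I(s)}.
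$$
By convexity of $\chi$ and (16),
$$
\chi(\ell(z,w))-\chi(z)\ge\mathrm e^sz\,\gamma(r)\ge\chi(z)\gamma(r)(1+\rho s/2).
$$
If $r\le r_0$, then $r'\le r$ by (17). If $r>r_0$, then $r'\le r+\varepsilon$, and so
$$
\gamma(r')\le\gamma(r)(1+2\varepsilon/\kappa)\le\gamma(r)(1+\rho s/2).
$$
In both cases (5) follows.

*The lower gauge.* Let $\chi=\chi_-$ and $\varepsilon=A\chi(z)^\rho$. By (15) and $\chi(z)\le z$, we have $\chi(z)^\rho\le\bar s/(\rho B)\le\bar s/D$. Thus $\varepsilon\le\rho\kappa\bar s/24$. By (7),
$$
p_{ab}(\chi(z),\chi(w))-\chi(z)\ge\chi(z)\gamma(r'),\qquad r'=r(1-\varepsilon)\frac{I(-r^\rho s)}{I(-s)}.
$$
By concavity of $\chi$ and (16),
$$
\chi(\ell(z,w))-\chi(z)\le\mathrm e^{-s}z\,\gamma(r)\le\chi(z)\gamma(r)/(1+\rho s/2).
$$
If $r\le r_0$, then $r'\ge r(1-\varepsilon)(1+2\varepsilon)\ge r$ by (17). If $r>r_0$, then $r'\ge r-\varepsilon$, and so
$$
\gamma(r')\ge\gamma(r)(1-\rho\bar s/12)\ge\gamma(r)/(1+\rho s/2).
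$$
In both cases the reverse of (5) follows. ∎

*Proof of Theorem 2.* Let $t=\ell^M(\boldsymbol x)$, and note that $\chi_-(z)\le z\le\chi_+(z)$. Theorem 1 and Lemma 4 give
$$
p(\boldsymbol x)\ge p(\chi_-(\boldsymbol x))\ge\chi_-(t)\ge t\exp(-Bt^\rho).
$$
If $\chi_+(x_v)\le1$ for all $v$, they also give
$$
p(\boldsymbol x)\le p(\chi_+(\boldsymbol x))\le\chi_+(t)\le t\exp(Bt^\rho).
$$
Otherwise $\chi_+(t)>1$, because $t\ge\max_vx_v$, and the upper bound is trivial. This proves (2).

For (8), choose $t_0\in(0,1]$ with $Bt_0^\rho\le\log2$, and now let $t=\ell^M(1/\boldsymbol y)$. Suppose first that $t\le nt_0$. Then $1/(n\boldsymbol y)\in[0,1]^V$, and the probability in (8) is $(1-\pi)^n$ with $\pi=p(1/(n\boldsymbol y))$. By (2),
$$
n\pi\ge t/2,\qquad|n\pi-t|\le2Bt^{1+\rho}n^{-\rho}.
$$
With (14), we obtain
$$
|(1-\pi)^n-\mathrm e^{-t}|\le\frac1{\mathrm en}+2Bt^{1+\rho}\mathrm e^{-t/2}n^{-\rho}.
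$$
If $t>nt_0$, compare with the multiple of $\boldsymbol y$ at which $t=nt_0$. By monotonicity, both terms in (8) are at most $\mathrm e^{-nt_0/2}$. ∎

### A.3 The converse

*Proof of Theorem 3.* Theorem 2 shows that (c) implies (a), and (a) trivially implies (b). Assume (b), and fix a member of $\mathcal C$ and $y\in[0,1]$.

Put $\Lambda(u)=\ell(u,y)$. Put $L(u)=p_{ab}(u,y)$ for $u\le1$ and $L(u)=u$ for $u>1$. Both functions belong to $\mathcal L$. For $\Gamma\in\mathcal L$, let $\Gamma_m$ denote the $m$-fold $\star$-product. Consider the star with $m$ leaves, threshold $y$ at the leaves and $u$ at the centre. By Steps 1 and 2 in the proof of Theorem 1, it has $p=L_m(u)$ and $\ell^M=\Lambda_m(u)$.

*Step 1: two bounds.* Let $\Gamma(u)=\mathsf E(u\vee W)+c$ and $\pi(s)=\mathsf P(W>s)$. Then
$$
\Gamma_m^\circ(u)=\int_u^\infty\{1-(1-\pi(s))^m\}\,\mathrm ds+mc\le m\Gamma^\circ(u).\tag{18}
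$$
For $\eta\in(0,1)$, the integrand is at least $(1-\eta)\min\{m\pi(s),\eta\}$. Put $x'=(1-\eta)x$. If $m\pi(x)\le\eta$, keep the integral over $[x,\infty)$ and the term $mc$. Otherwise keep the integral over $[x',x]$. This gives
$$
\Gamma_m^\circ(x')\ge(1-\eta)\min\{m\Gamma^\circ(x),\eta^2x\}.\tag{19}
$$

*Step 2: comparing $L$ and $\Lambda$.* Let $y\le x\le1/2$ with $x>0$, and let $\eta\le1/4$ satisfy $\eta^3\ge8Bx^\rho$. We claim that for $(\Gamma,\Delta)$ equal to either $(L,\Lambda)$ or $(\Lambda,L)$,
$$
\Delta^\circ(x')\ge(1-2\eta)\,\Gamma^\circ(x).\tag{20}
$$

We may assume that $\Delta^\circ(x')<\Gamma^\circ(x)$. Choose $m=\max\{1,\lfloor\eta^2x/\Gamma^\circ(x)\rfloor\}$. Since $\Gamma^\circ(x)\le y\le x$,
$$
\eta^2x/2\le m\Gamma^\circ(x)\le x.
$$
Moreover, $\Gamma_m^\circ(x')\ge(1-\eta)m\Gamma^\circ(x)$. This follows from (19) if $m\ge2$, and from the monotonicity of $\Gamma^\circ$ if $m=1$.

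Next, $\Lambda_m(x')\le2x\le1$. Indeed, if $\Lambda=\Gamma$, then $\Lambda_m(x')\le\Lambda_m(x)\le x+m\Gamma^\circ(x)$. If $\Lambda=\Delta$, then $\Lambda_m(x')\le x'+m\Delta^\circ(x')$. So (b) applies and yields
$$
|\Gamma_m^\circ(x')-\Delta_m^\circ(x')|\le4Bx^{1+\rho}\le\eta^3x/2\le\eta\,m\Gamma^\circ(x).
$$
By (18), $m\Delta^\circ(x')\ge\Delta_m^\circ(x')\ge(1-2\eta)m\Gamma^\circ(x)$. This proves (20).

*Step 3: conclusion.* Let $\eta=(16Bx^\rho)^{1/3}$, and let $x\le1/4$ be so small that $\eta\le1/4$. Apply (20) at $x$ with $\Gamma=L$, and at $x/(1-\eta)$ with $\Gamma=\Lambda$. We obtain
$$
(1-2\eta)\,g\Big(\frac x{1-\eta},y\Big)\le p_{ab}(x,y)-x\le\frac{g((1-\eta)x,y)}{1-2\eta}.
$$
By homogeneity and (9), the left-hand side is at least $g(x,(1-2\eta)y)$, and the right-hand side is at most $g(x,y/(1-2\eta))$. This is (7) with exponent $\rho/3$ for small $x$, with constants depending only on $B$ and $\rho$. Lemma 3 completes the proof. ∎

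*Details for Example 3.* Put $K(y)=y/q(y)$, an increasing bijection of $[0,1]$. The derivative of $\min\{y,xq(y)\}$ in $x$ is $q(y)\mathbf 1\{x<K(y)\}$, which is non-decreasing in $y$. So the formula defines a copula. It is concave in each argument, hence monotone, and $\ell(x,y)=x+y-\min(y,x/2)$.

For $y\le x$, we have $p_{ab}(x,y)-x=(y-xq(y))_+$. For $x\le y$, we have $p_{ab}(x,y)-y=x(1-\varepsilon(y))/2$. These identities give the stated form of (7).

Take the complete $m$-ary tree of depth $J$, with all edges $(a,b)$ directed away from the root. Put threshold $y$ at the leaves and $0$ elsewhere. By (12), $Z_{ab}$ can be taken equal to $K(Z_b)$ with conditional probability $q(Z_b)\ge1/2$, and to $0$ otherwise. Therefore, as $m\to\infty$, $p$ tends to the $J$-th iterate of $K$ at $y$. Likewise, $\ell^M\to2^Jy$.

Fix $t\in(0,1)$. Set $y_0=t$ and $y_j=K^{-1}(y_{j-1})$, and take $y=y_J$. Then $p\to t$ and
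$$
\ell^M/p\to\prod_{j=1}^J\{1+\varepsilon(y_j)\}.
$$
Since $y_j\ge2^{-j}t$, the product diverges as $J\to\infty$. Its factors are at most $2$, so it lies in $[2,4]$ for some $J$. Now take $m$ large, and note that $t$ is arbitrary. ∎

### A.4 Estimation

*Proof of Proposition 1.* Consider the Markov tree with max-stable edges $\tilde\ell_e$. By the proof of Corollary 1, it is monotone and $p_e\le\tilde\ell_e$. So (5) holds with $\chi(z)=z^\beta$ and the functions $\ell_e$.

Theorem 1 gives $p((t\boldsymbol x)^\beta)\le t^\beta\ell^M(\boldsymbol x)^\beta$ for small $t$. Divide by $t^\beta$ and let $t\to0$. By Corollary 1, $\tilde\ell^M(\boldsymbol x^\beta)\le\ell^M(\boldsymbol x)^\beta$.

As a stable tail dependence function, $\ell^M$ has a spectral representation $\ell^M(\boldsymbol x)=\mathsf E\max_vx_vS_v$, with $S_v\ge0$ and $\mathsf ES_v=1$. Hölder's inequality then gives
$$
\ell^M(\boldsymbol x)^\beta\le\ell^M(\boldsymbol x^\beta)\,\ell^M(\boldsymbol 1)^{\beta-1}\le d^{\,\beta-1}\ell^M(\boldsymbol x^\beta).\qquad∎
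$$

**Lemma 5.** *Each family in* (10) *satisfies $\ell_{\beta\sigma}(x^\beta,y^\beta)\le\ell_\sigma(x,y)^\beta$ whenever $\beta\ge1$ and both parameters are admissible.*

*Proof.* We may assume $x,y>0$. The logistic family gives equality.

For the negative logistic family, put $R=(x^{-1/\sigma}+y^{-1/\sigma})^{-\sigma}\le\min(x,y)$. The claim reads $x^\beta+y^\beta\le R^\beta+(x+y-R)^\beta$, which holds by convexity.

For the Hüsler–Reiss family, let
$$
X_\beta=x^\beta\vee y^\beta\exp(\beta\sigma N-\beta^2\sigma^2/2),
$$
and let $\Omega$ be the event that the second term is the larger. Write $\operatorname{Ent}X=\mathsf E(X\log X)-\mathsf EX\log\mathsf EX$. Then
$$
\frac{\mathrm d}{\mathrm d\beta}\Big(\frac{\log\mathsf EX_\beta}\beta\Big)=\frac{\operatorname{Ent}X_\beta-\tfrac12\beta^2\sigma^2\,\mathsf E(X_\beta\mathbf 1_\Omega)}{\beta^2\,\mathsf EX_\beta}.
$$
The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\operatorname{Ent}f(N)\le\frac12\mathsf E[f'(N)^2/f(N)]$ for positive, locally Lipschitz $f$. It shows that the numerator is non-positive. Hence $\mathsf EX_\beta\le(\mathsf EX_1)^\beta$. ∎

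*Proof of Theorem 4.* Constants depend only on $(A,\rho,\kappa)$. For any two nodes $a\ne b$, let $\lambda_{ab}$ be their tail dependence coefficient under $G_M$.

*Step 1: the coefficients.* Put $t=k/n$. Let $N_a$ count the observations with $U_{i,a}\le t$, and let $N_{ab}$ count those with $U_{i,a}\vee U_{i,b}\le t$. The set counted by $N_a$ and the set of the $k$ largest observations in component $a$ are nested. Hence
$$
|k\hat\lambda_{ab}-N_{ab}|\le|N_a-k|+|N_b-k|.
$$
There are at most $d^2$ such counts, each binomial with mean at most $k$. By Bernstein's inequality, with probability at least $1-\epsilon$, all of them are within $C\sqrt{k\log(d/\epsilon)}$ of their means.

Apply (2) to the vector with entries $t$ at $a$ and $b$ and $0$ elsewhere. This gives $|\mathsf EN_{ab}/k-\lambda_{ab}|\le Ct^\rho$, however long the path from $a$ to $b$. On the above event, therefore,
$$
\max_{a\ne b}|\hat\lambda_{ab}-\lambda_{ab}|\le C\delta.
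$$

*Step 2: the tree.* Proposition 3 of HPS states that $\lambda_{ab}\le\min(\lambda_{au},\lambda_{ub})$ for every intermediate node $u$ on the path from $a$ to $b$. The inequality is strict if each increment charges every left and every right punctured neighbourhood of $1$. This is the case in (10), where the increments have positive densities on $(0,\infty)$.

For a path of two edges, the gap is thus positive. It is continuous in the two parameters, which range over a compact set, so it is at least some $c_0>0$. Every edge of a longer path lies in a subpath of two edges. Hence $\lambda_{ab}\le\lambda_e-c_0$ for all non-adjacent $a,b$ and all $e\in[a\rightsquigarrow b]$. If $C\delta<c_0/2$, then $\hat\lambda_{ab}<\hat\lambda_e$ for all these $a,b,e$. So $\mathcal T$ is the unique maximum spanning tree.

*Step 3: the fitted model.* In the three families, $\lambda$ equals $2-2^\sigma$, $2^{-\sigma}$ and $2\mathsf P(N>\sigma/2)$, respectively. In each case $\log\sigma$ is a Lipschitz function of $\lambda$ on $[\kappa,1-\kappa]$. So $\beta^{-1}\le\hat\sigma_e/\sigma_e\le\beta$ for all $e$, with $\beta=1+C\delta$.

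Each $\ell_\sigma$ is non-decreasing in $\sigma$. Together with Lemma 5, this shows that the hypothesis of Proposition 1 holds in both directions between the true and the fitted edges. Therefore
$$
\big|\log\{\hat\ell^M(\boldsymbol x)/\ell^M(\boldsymbol x)\}\big|\le C\delta\log d\qquad\text{for all }\boldsymbol x\ne\boldsymbol 0.
$$
Adding (2) completes the proof. ∎
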